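\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\bf Indefinite linearized augmented Lagrangian method for convex programming\\ with nonlinear inequality constraints: the exact convergence condition}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
For convex programs with linear inequality constraints, He, Xu and Yuan showed that the linearized augmented Lagrangian method (ALM) still converges when its proximal weight is reduced by any factor above $3/4$. For nonlinear convex constraints $g(x)\le b$, the available analyses need the full weight. We prove that the same reduction is valid for all Lipschitz convex constraints, smooth or not, and we determine the exact condition for each constraint map. Let $\beta$ be the penalty parameter, $r$ the proximal weight, and $\ell$ the Lipschitz constant of the gradient of the smooth part of the objective. The method converges for all objectives, right-hand sides and starting points, whenever a saddle point exists, if and only if
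$\frac34\beta\|g(x)-g(x')\|^2<(r-\frac{\ell}{2})\|x-x'\|^2$ for all $x\neq x'$.
The main tool is an estimate at the midpoint of two iterates, which takes the place of linearity. We also obtain an ergodic $\mathcal O(1/N)$ rate, and we carry the factor $3/4$ over to linearized constraints and to Hadamard spaces.

\section{Introduction}

We consider the convex programming problem with inequality constraints
\begin{equation}\label{problem}
\min\big\{\theta(x)+f(x)\;\big|\;g(x)\le b,\ x\in\X\big\}.
\end{equation}
Here $\X\subset\R^n$ is a closed convex set with more than one point, $b\in\R^m$, and $g:\R^n\to\R^m$ has convex, possibly nonsmooth, components. The function $\theta:\R^n\to(-\infty,+\infty]$ is closed and convex, with $\C:=\X\cap\operatorname{dom}\theta\neq\emptyset$. The function $f:\R^n\to\R$ is convex with an $\ell$-Lipschitz gradient, $\ell\ge0$. We assume throughout that the Lagrange function of \eqref{problem} has a saddle point.

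The augmented Lagrangian method (ALM) \cite{Hes,Pow,Roc76} solves \eqref{problem} by repeatedly minimizing
\begin{equation}\label{AL}
\theta(x)+f(x)+\frac1{2\beta}\big\|[\lambda^k+\beta(g(x)-b)]_+\big\|^2
\end{equation}
over $\X$, where $\beta>0$ and $[\cdot]_+$ is the componentwise positive part. The last term couples the variables. A linearized ALM replaces it by its first-order expansion in the value $g(x)$, linearizes $f$, and adds $\frac r2\|x-x^k\|^2$. If $g$ is $L$-Lipschitz, the resulting model majorizes \eqref{AL} as soon as $r\ge\beta L^2+\ell$. Since $1/r$ is the primal step size, one would like to take $r$ below this value. This is called the indefinite case.

For linear constraints and $f=0$, the indefinite case is well understood. He, Ma and Yuan \cite{HMY} proved that $r>\frac34\beta L^2$ suffices for equality constraints and that $3/4$ cannot be lowered; see also \cite{ZLY}. He, Xu and Yuan \cite{HXY} obtained the same range for linear inequality constraints. The corresponding sharp bound for the Chambolle--Pock method \cite{CP} is established in \cite{LY,MCJH}, and other extrapolation parameters are treated in \cite{BUG,Upa}. In all these works the primal and dual variables are coupled through a linear operator.

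For nonlinear $g$ and $f=0$, the scheme is, up to scaling and initialization, the virtual queue algorithm of Yu and Neely \cite{YN}. They proved an ergodic $\mathcal O(1/N)$ rate for $r>\beta L^2$. Hamedani and Aybat \cite{HA} studied a version in which $g$ is linearized too, and noted that their analysis also covers the proximal version. They obtain convergence of the iterates for $r>\beta L^2+M$, where $M$ bounds the curvature of the linearized terms. We know of no result for nonlinear constraints in which the coefficient of $\beta L^2$ is less than one.

The purpose of this paper is to find the exact condition for every convex constraint map. It is
\begin{equation}\label{cond}
\boxed{\;\frac34\,\beta\,\|g(x)-g(x')\|^2<\Big(r-\frac\ell2\Big)\|x-x'\|^2\quad\text{for all distinct }x,x'\in\X.\;}
\end{equation}
If \eqref{cond} holds, the iterates converge to a saddle point (Theorem \ref{thm:conv}). The main theorem of \cite{HXY} is the case of affine $g$ and $f=0$. For nonlinear $g$, the admissible step size exceeds that of \cite{YN,HA} by the factor $4/3$ when $f=0$. If \eqref{cond} fails, then for the same $g$ there are an objective and a right-hand side for which the method cycles (Theorem \ref{thm:exact}). Thus the threshold is sharp for each individual $g$, and the critical value of $r$ is settled as well.

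Section \ref{sec:pre} collects basic facts and explains where linearity enters the existing proof. Section \ref{sec:method} presents the scheme. Section \ref{sec:conv} proves convergence and the rate, and Section \ref{sec:exact} proves necessity. Extensions and conclusions follow in Sections \ref{sec:ext} and \ref{sec:concl}.

\section{Preliminaries}\label{sec:pre}

\subsection{Variational inequality characterization}

We use the following standard facts; see, e.g., \cite{Beck}.

\begin{lemma}\label{lem:basic}
\textup{(i)} Let $\phi$ be proper and convex, and let $\psi$ be convex and differentiable. A point $u\in\X\cap\operatorname{dom}\phi$ minimizes $\phi+\psi$ over $\X$ if and only if
$\phi(x)-\phi(u)+\ip{\nabla\psi(u)}{x-u}\ge0$ for all $x\in\X$.

\textup{(ii)} If $\psi:\R^n\to\R$ is convex and $\nabla\psi$ is $M$-Lipschitz with $M>0$, then
\[
\frac1{2M}\|\nabla\psi(u')-\nabla\psi(u)\|^2\le\psi(u')-\psi(u)-\ip{\nabla\psi(u)}{u'-u}\le\frac M2\|u'-u\|^2 .
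\]
\end{lemma}

For $\ell>0$, part (ii) gives $\ip{\nabla f(u)-\nabla f(u')}{u-u'}\ge\frac1\ell\|\nabla f(u)-\nabla f(u')\|^2$. Young's inequality then yields
\begin{equation}\label{coco}
\ip{\nabla f(u)-\nabla f(u')}{u-u'+h}\ge-\frac\ell4\|h\|^2,\qquad\forall\,u,u',h\in\R^n .
\end{equation}
For $\ell=0$ this is trivial.

Let $w=(x,y)$, $\Omega=\C\times\R^m_+$, and
\[
\Phi(x,y)=\theta(x)+\ip{y}{g(x)-b},\qquad \Lag(x,y)=\Phi(x,y)+f(x).
\]
Then $\Lag$ is the Lagrange function of \eqref{problem}; let $\Omega^*$ be its set of saddle points on $\Omega$. By Lemma \ref{lem:basic}(i), a point $w^*=(x^*,y^*)\in\Omega$ belongs to $\Omega^*$ if and only if
\begin{equation}\label{VI}
\Phi(x,y^*)-\Phi(x^*,y)+\ip{\nabla f(x^*)}{x-x^*}\ge0,\qquad\forall\,w\in\Omega .
\end{equation}

\subsection{Indefinite linearized ALM for linear inequality constraints}

For the constraints $Ax\ge b$ and $f=0$, the method of \cite{HXY} is
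\begin{equation}\label{linear}
\left\{\begin{aligned}
\tilde\lambda^k&=[\lambda^k-\beta(Ax^k-b)]_+,\\
x^{k+1}&=\arg\min\big\{\theta(x)-\ip{\tilde\lambda^k}{Ax}+\tfrac r2\|x-x^k\|^2\;\big|\;x\in\X\big\},\\
\lambda^{k+1}&=\tilde\lambda^k+\beta A(x^k-x^{k+1}).
\end{aligned}\right.
\end{equation}
Our $r$ is the product $\tau r$ of that paper. Its Theorem 4.2 states that \eqref{linear} converges if $r>\frac34\beta\|A\|^2$.

The proof there estimates a crossing term in two ways and averages the estimates. We keep this plan. One of the two estimates, however, applies the Cauchy--Schwarz inequality to consecutive steps in a metric of the form $cI-\beta A^TA$. For a general $L$-Lipschitz map $g$, this step would require
\[
\|g(x^{k+1})-2g(x^k)+g(x^{k-1})\|\le L\,\|x^{k+1}-2x^k+x^{k-1}\|,
\]
which is false for $g(x)=|x|$ at the points $-1,0,1$. A different estimate is needed, and it is given in Lemma \ref{lem:mid}.

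\section{Indefinite linearized ALM for nonlinear inequality constraints}\label{sec:method}

Given $\beta,r>0$ and $(x^0,\lambda^0)\in\R^n\times\R^m$, we study the scheme
\begin{equation}\label{method}
\left\{\begin{aligned}
\tilde\lambda^k&=[\lambda^k+\beta(g(x^k)-b)]_+,\\
x^{k+1}&=\arg\min\big\{\theta(x)+\ip{\nabla f(x^k)}{x}+\ip{\tilde\lambda^k}{g(x)}+\tfrac r2\|x-x^k\|^2\;\big|\;x\in\X\big\},\\
\lambda^{k+1}&=\tilde\lambda^k+\beta\big(g(x^{k+1})-g(x^k)\big).
\end{aligned}\right.
\end{equation}
The subproblem is strongly convex because $\tilde\lambda^k\ge0$. It splits into independent blocks when $\theta$, $g$ and $\X$ are separable. Since $x^1\in\C$, we may discard the first iterate, and we assume $x^0\in\C$ from now on.

For the constraints $-Ax\le-b$ and $f=0$, the scheme \eqref{method} is \eqref{linear}. For affine $g$ and general $f$, it is an instance of the Condat--V\~u method \cite{Con,Vu}. For $f=0$, $b=0$ and $\beta=1$, the vectors $Q^k=\tilde\lambda^k-g(x^k)$ obey the queue recursion $Q^{k+1}=\max\{-g(x^{k+1}),Q^k+g(x^{k+1})\}$ of \cite{YN}.

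\subsection{Variational description of the scheme}

Write
\[
y^k=\tilde\lambda^k,\quad v^k=\nabla f(x^k),\quad d^k=x^{k+1}-x^k,\quad e^k=g(x^{k+1})-g(x^k),\quad \delta^k=y^k-y^{k-1}.
\]
Lemma \ref{lem:basic}(i), applied to the subproblem, gives for $k\ge0$
\begin{equation}\label{P}
\Phi(x,y^k)-\Phi(x^{k+1},y^k)+\ip{v^k+rd^k}{x-x^{k+1}}\ge0,\qquad\forall\,x\in\C .
\end{equation}
For $k\ge1$ we have $y^k=[y^{k-1}+\beta(g(x^k)-b+e^{k-1})]_+$. The projection inequality therefore reads
\begin{equation}\label{D}
\big\langle y-y^k,\;g(x^k)-b+e^{k-1}-\tfrac1\beta\delta^k\big\rangle\le0,\qquad\forall\,y\in\R^m_+ .
\end{equation}

\subsection{Some basic quantities}

Let $\mu=r-\ell/2$. The decrease of the objective of the $k$-th subproblem from $x^k$ to $x^{k+1}$ is
\begin{equation}\label{pk}
p_k=\Phi(x^k,y^k)-\Phi(x^{k+1},y^k)-\ip{v^k}{d^k}-\frac r2\|d^k\|^2 .
\end{equation}
For $k\ge1$ and $w\in\Omega$, define
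\begin{align*}
\Gamma_k(w)&=\Phi(x^{k+1},y)-\Phi(x,y^k)+\ip{v^k}{x^{k+1}-x}+\frac\ell4\|d^k\|^2,\\
W_k(w)&=\frac r2\|x^k-x\|^2+\frac1{2\beta}\|y^{k-1}-y\|^2+\ip{y^{k-1}-y}{e^{k-1}},\\
V_k(w)&=W_k(w)+\frac\mu2\|d^{k-1}\|^2+\frac12p_{k-1}.
\end{align*}
Use \eqref{VI} at $(x^{k+1},y^k)$, and then \eqref{coco} with $(u,u',h)=(x^k,x^*,d^k)$. This shows that
\begin{equation}\label{Gamma}
\Gamma_k(w^*)\ge\ip{v^k-\nabla f(x^*)}{x^{k+1}-x^*}+\frac\ell4\|d^k\|^2\ge0,\qquad\forall\,w^*\in\Omega^* .
\end{equation}

\section{Convergence analysis}\label{sec:conv}

Throughout this section, the iterates are generated by \eqref{method} and condition \eqref{cond} holds. In particular $\mu>0$, and $g$ is Lipschitz on $\X$ with constant
\[
\kappa=\sqrt{\frac{4\mu}{3\beta}} .
\]

\subsection{Treatment of the crossing term}

We begin with the usual one-step inequality for primal-dual methods; compare \cite{CP,HA}.

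\begin{lemma}\label{lem:step}
For $k\ge1$ and $w\in\Omega$,
\begin{equation}\label{step}
\Gamma_k(w)\le W_k(w)-W_{k+1}(w)-\frac\mu2\|d^k\|^2-\frac1{2\beta}\|\delta^k\|^2+\ip{\delta^k}{e^{k-1}} .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{P},
\begin{align*}
\Phi(x^{k+1},y^k)-\Phi(x,y^k)+\ip{v^k}{x^{k+1}-x}&\le r\ip{d^k}{x-x^{k+1}}\\
&=\frac r2\big(\|x^k-x\|^2-\|x^{k+1}-x\|^2-\|d^k\|^2\big).
\end{align*}
By \eqref{D},
\begin{align*}
\Phi(x^{k+1},y)-\Phi(x^{k+1},y^k)&=\ip{y-y^k}{g(x^k)-b+e^k}\le\big\langle y-y^k,\tfrac1\beta\delta^k+e^k-e^{k-1}\big\rangle\\
&=\frac1{2\beta}\big(\|y^{k-1}-y\|^2-\|y^k-y\|^2-\|\delta^k\|^2\big)\\
&\quad+\ip{y^{k-1}-y}{e^{k-1}}-\ip{y^k-y}{e^k}+\ip{\delta^k}{e^{k-1}} .
\end{align*}
Add the two inequalities, and add $\frac\ell4\|d^k\|^2$ to both sides.
\end{proof}

Young's inequality alone absorbs the crossing term $\ip{\delta^k}{e^{k-1}}$ only if $\beta\|e^{k-1}\|^2\le\mu\|d^{k-1}\|^2$. The next lemma gives a second bound, which involves no primal step outside the telescoping terms. It comes from testing the subproblem that produced $x^k$ at the midpoint of $x^{k-1}$ and $x^{k+1}$.

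\begin{lemma}\label{lem:mid}
We have $p_k\ge\frac\mu2\|d^k\|^2$ for $k\ge0$, and
\begin{equation}\label{mid}
\ip{\delta^k}{e^{k-1}}\le p_{k-1}-p_k+\frac2{3\beta}\|\delta^k\|^2\qquad\text{for }k\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Setting $x=x^k$ in \eqref{P} gives $p_k\ge\frac r2\|d^k\|^2\ge\frac\mu2\|d^k\|^2$.

Let $z=\frac12(x^{k-1}+x^{k+1})\in\C$ and $h=d^k-d^{k-1}=2(z-x^k)$. Consider the second difference
\[
S=\Phi(x^{k+1},y^k)-2\Phi(x^k,y^k)+\Phi(x^{k-1},y^k).
\]
The function $\Phi(\cdot,y^k)$ is convex because $y^k\ge0$. Hence
\begin{align}
S&\ge2\big[\Phi(z,y^k)-\Phi(x^k,y^k)\big]\nonumber\\
&=2\big[\Phi(z,y^{k-1})-\Phi(x^k,y^{k-1})\big]+2\ip{\delta^k}{g(z)-g(x^k)}\label{S1}\\
&\ge-\ip{v^{k-1}+rd^{k-1}}{h}-\kappa\|\delta^k\|\,\|h\| .\label{S2}
\end{align}
The last step uses \eqref{P} with index $k-1$ at $x=z$, and the Lipschitz bound for the pair $z,x^k$.

On the other hand, \eqref{pk} gives
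\begin{align*}
\Phi(x^{k+1},y^k)-\Phi(x^k,y^k)&=-p_k-\ip{v^k}{d^k}-\frac r2\|d^k\|^2,\\
\Phi(x^{k-1},y^k)-\Phi(x^k,y^k)&=p_{k-1}+\ip{v^{k-1}}{d^{k-1}}+\frac r2\|d^{k-1}\|^2-\ip{\delta^k}{e^{k-1}} .
\end{align*}
The left-hand sides sum to $S$. Insert this into \eqref{S2}, and use $\|d^k\|^2-\|d^{k-1}\|^2-2\ip{d^{k-1}}{h}=\|h\|^2$. We obtain
\[
p_{k-1}-p_k-\ip{\delta^k}{e^{k-1}}\ge\ip{v^k-v^{k-1}}{d^k}+\frac r2\|h\|^2-\kappa\|\delta^k\|\,\|h\| .
\]
Since $d^k=x^k-x^{k-1}+h$, the first term on the right is at least $-\frac\ell4\|h\|^2$ by \eqref{coco}. Therefore
\begin{equation}\label{S3}
p_{k-1}-p_k-\ip{\delta^k}{e^{k-1}}\ge\frac\mu2\|h\|^2-\kappa\|\delta^k\|\,\|h\|\ge-\frac{\kappa^2}{2\mu}\|\delta^k\|^2=-\frac2{3\beta}\|\delta^k\|^2,
\end{equation}
which is \eqref{mid}.
\end{proof}

The two lemmas combine into a descent inequality in which condition \eqref{cond} appears explicitly.

\begin{theorem}\label{thm:descent}
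For $k\ge1$ and $w\in\Omega$,
\begin{equation}\label{descent}
\Gamma_k(w)+\varphi_k\le V_k(w)-V_{k+1}(w),
\end{equation}
where
\begin{equation}\label{phi}
\varphi_k=\frac12\Big(\mu\|d^{k-1}\|^2-\frac34\beta\|e^{k-1}\|^2\Big)+\frac1{6\beta}\Big\|\delta^k-\frac32\beta e^{k-1}\Big\|^2
\end{equation}
is a sum of two nonnegative terms. Moreover,
\begin{equation}\label{lower}
V_k(w)\ge\frac r2\|x^k-x\|^2+\frac1{18\beta}\|y^{k-1}-y\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Apply \eqref{mid} to one half of the crossing term in \eqref{step}. By the definition of $V_k$,
\[
\Gamma_k(w)\le V_k(w)-V_{k+1}(w)-\Big(\frac\mu2\|d^{k-1}\|^2-\frac12\ip{\delta^k}{e^{k-1}}+\frac1{6\beta}\|\delta^k\|^2\Big).
\]
Completing the square shows that the bracket equals $\varphi_k$. The first term of \eqref{phi} is nonnegative by \eqref{cond}.

Next, Lemma \ref{lem:mid} and \eqref{cond} give
\[
\frac\mu2\|d^{k-1}\|^2+\frac12p_{k-1}\ge\frac{3\mu}4\|d^{k-1}\|^2\ge\frac{9\beta}{16}\|e^{k-1}\|^2 .
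\]
Also $\ip{y^{k-1}-y}{e^{k-1}}+\frac{9\beta}{16}\|e^{k-1}\|^2\ge-\frac4{9\beta}\|y^{k-1}-y\|^2$. As $\frac12-\frac49=\frac1{18}$, this proves \eqref{lower}.
\end{proof}

\subsection{Global convergence}

\begin{theorem}\label{thm:conv}
If \eqref{cond} holds, then the sequence $\{(x^k,\lambda^k)\}$ generated by \eqref{method} converges to a point of $\Omega^*$.
\end{theorem}

\begin{proof}
Let $w^*\in\Omega^*$. By \eqref{Gamma}, \eqref{descent} and \eqref{lower},
\begin{equation}\label{mono}
0\le V_{k+1}(w^*)\le V_k(w^*)-\varphi_k .
\end{equation}
Thus $\varphi_k\to0$, and $\{(x^k,y^k)\}$ is bounded by \eqref{lower}.

We first show that the increments vanish. Let $(u,u')\in\X\times\X$ be a cluster point of $\{(x^{k-1},x^k)\}$. The first term of \eqref{phi} tends to zero, so $\mu\|u-u'\|^2=\frac34\beta\|g(u)-g(u')\|^2$. Condition \eqref{cond} forces $u=u'$. By boundedness, $d^k\to0$, and hence $e^k\to0$. The second term of \eqref{phi} now gives $\delta^k\to0$.

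We also have $p_k\to0$. Indeed, \eqref{P} with index $k-1$ at $x=x^{k+1}$ gives
\[
\theta(x^k)-\theta(x^{k+1})\le\ip{y^{k-1}}{e^k}+\ip{v^{k-1}+rd^{k-1}}{d^k}\longrightarrow0 .
\]
The other terms of $p_k$ tend to zero, and $p_k\ge0$.

Now let $(x^k,y^k)\to w^\infty=(x^\infty,y^\infty)$ along a subsequence. Pass to the limit in \eqref{P} and \eqref{D}, using the lower semicontinuity of $\theta$. We find that $w^\infty\in\Omega$ and that, for all $w\in\Omega$,
\[
\Phi(x,y^\infty)-\Phi(x^\infty,y^\infty)+\ip{\nabla f(x^\infty)}{x-x^\infty}\ge0,\qquad\Phi(x^\infty,y)\le\Phi(x^\infty,y^\infty).
\]
By \eqref{VI}, $w^\infty\in\Omega^*$. Hence $V_{k+1}(w^\infty)$ is nonincreasing by \eqref{mono}. It tends to zero along the subsequence, since $d^k$, $e^k$ and $p_k$ tend to zero. So the whole sequence $V_{k+1}(w^\infty)$ tends to zero, and \eqref{lower} yields $(x^k,y^k)\to w^\infty$. Finally, $\lambda^{k+1}=y^k+\beta e^k\to y^\infty$.
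\end{proof}

\begin{remark}
The proof uses only two properties of the multiplier set $\R^m_+$: it is closed and convex, and $\ip{y}{g(\cdot)}$ is convex for each of its elements $y$. Theorem \ref{thm:conv} therefore also holds for constraints $g(x)-b\in-K$, where $K$ is a closed convex cone and $\ip{y}{g(\cdot)}$ is convex for all $y$ in the dual cone $K^*$. One replaces $[\cdot]_+$ by the projection onto $K^*$. This covers affine equalities and convex matrix inequalities.
\end{remark}

\subsection{Convergence rate}

Let $F=\theta+f$, and let $F^*$ be the optimal value of \eqref{problem}. When $\ell>0$, the gap estimate below has a positive residual. We bound its sum by the decrease of $V_k(w^*)$, as Dai and Yan \cite{DY} do for linear coupling.

\begin{theorem}\label{thm:rate}
Let $g$ be $L$-Lipschitz on $\X$, and suppose $\varepsilon:=r-\frac\ell2-\frac34\beta L^2>0$. Fix $w^*\in\Omega^*$, and put $R=2\|y^*\|+1$ and
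\[
c_0=\max\big\{V_1(x^*,y)\;\big|\;y\ge0,\ \|y\|\le R\big\}+\frac\ell{2\varepsilon}V_1(w^*).
\]
Then $\bar x^N=\frac1N\sum_{k=1}^Nx^{k+1}$ satisfies
\[
|F(\bar x^N)-F^*|\le\frac{c_0}N,\qquad\big\|[g(\bar x^N)-b]_+\big\|\le\frac{c_0}N .
\]
\end{theorem}

\begin{proof}
Since $\varphi_k\ge\frac\varepsilon2\|d^{k-1}\|^2$, inequality \eqref{mono} gives $\sum_{k\ge0}\|d^k\|^2\le2V_1(w^*)/\varepsilon$. Convexity and smoothness give $f(x^{k+1})-f(x^*)\le\ip{v^k}{x^{k+1}-x^*}+\frac\ell2\|d^k\|^2$. As $\Lag(x^*,y^k)\le F^*$, it follows from \eqref{descent} that, for $y\ge0$,
\[
\Lag(x^{k+1},y)-F^*\le V_k(x^*,y)-V_{k+1}(x^*,y)+\frac\ell4\|d^k\|^2 .
\]
Average over $k=1,\dots,N$, use convexity and $V_{N+1}\ge0$, and maximize over $y\ge0$ with $\|y\|\le R$. With $\nu=\|[g(\bar x^N)-b]_+\|$, we get
\[
F(\bar x^N)-F^*+R\nu\le c_0/N .
\]
The saddle point property gives $F(\bar x^N)-F^*\ge-\|y^*\|\nu$. Hence $(\|y^*\|+1)\nu\le c_0/N$, and both bounds follow.
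\end{proof}

\section{Exactness of the convergence condition}\label{sec:exact}

Linear examples showing that $3/4$ cannot be lowered are known \cite{HMY,LY,MCJH}. They leave open whether a particular nonlinear $g$ might allow a smaller weight. We show that this never happens. The first step is to locate a point at which $g$ is steep enough.

\begin{lemma}\label{lem:steep}
If \eqref{cond} fails, there are a point $c$, a unit vector $a$ and $\eta_0>0$ with the following properties. The points $c+ta$ with $|t|\le\eta_0$ lie in $\X$, the map $\gamma(t)=g(c+ta)$ has a derivative $q$ at $t=0$, and either
\begin{enumerate}
\item[\textup{(i)}] $\frac34\beta\|q\|^2>\mu$, or
\item[\textup{(ii)}] $\frac34\beta\|q\|^2=\mu$ and $\gamma$ is affine on $[-\eta_0,\eta_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ and $u+Ta$, with $T>0$ and $\|a\|=1$, violate \eqref{cond}. The map $G(t)=g(u+ta)$ is Lipschitz on $[0,T]$. So $\bar q=(G(T)-G(0))/T$ is the mean of $G'$, and $\frac34\beta\|\bar q\|^2\ge\mu$.

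If $\frac34\beta\|G'(t)\|^2>\mu$ at some $t\in(0,T)$, then (i) holds with $c=u+ta$. Otherwise
\[
\frac1T\int_0^T\|G'(t)-\bar q\|^2dt=\frac1T\int_0^T\|G'(t)\|^2dt-\|\bar q\|^2\le0 .
\]
Then $G$ is affine on $[0,T]$, and (ii) holds at the midpoint.
\end{proof}

\begin{theorem}\label{thm:exact}
Fix $\X$, $g$, $\beta>0$, $r>0$ and $\ell\ge0$. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] Condition \eqref{cond} holds.
\item[\textup{(b)}] For all $\theta$, $f$ and $b$ as in \eqref{problem} for which a saddle point exists, the scheme \eqref{method} converges to a saddle point from every starting point.
\end{enumerate}
If \textup{(a)} fails, there are such data and a starting point for which $x^k$ alternates between two distinct points.
\end{theorem}

\begin{proof}
Theorem \ref{thm:conv} shows that (a) implies (b). Suppose that (a) fails, and take $c,a,q,\gamma,\eta_0$ from Lemma \ref{lem:steep}. For $\eta\in(0,\eta_0]$, put
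\[
x^\pm=c\pm\eta a,\qquad e=g(x^+)-g(x^-),\qquad y^\pm=\tfrac32\beta[\pm e]_+ .
\]
Then $y^+-y^-=\frac32\beta e$. Choose the data
\[
b=\tfrac12\big(g(x^+)+g(x^-)\big),\qquad f(x)=\tfrac\ell2\|x-c\|^2,\qquad\theta(c+ta)=-\tfrac t2\ip{y^++y^-}{q}\quad(|t|\le\eta),
\]
with $\theta=+\infty$ off the segment $[x^-,x^+]$.

We first check that a saddle point exists. The point $c$ is feasible by convexity, so the problem has a solution by compactness. For each $i$, either $g_i(c)<b_i$, or $g_i$ meets its chord at the midpoint and is therefore affine on the segment. A convex program with finite value has a Lagrange multiplier if some feasible point in the relative interior of its domain satisfies all non-affine constraints strictly \cite[Theorem 28.2]{Roc70}. The point $c$ has this property.

Now start from $x^0=x^+$ and $\lambda^0=y^-+\beta e$. Since $g(x^\pm)-b=\pm e/2$, we have $\tilde\lambda^0=[y^-+\frac32\beta e]_+=y^+$. Up to a constant, the subproblem minimizes the convex function
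\[
-\tfrac t2\ip{y^++y^-}{q}+\ell\eta t+\ip{y^+}{\gamma(t)}+\tfrac r2(t-\eta)^2,\qquad|t|\le\eta .
\]
Let $q^-$ be the right derivative of $\gamma$ at $-\eta$, and $q^+$ its left derivative at $\eta$. Define
\[
\sigma^+=\tfrac34\beta\ip eq-2\mu\eta+\ip{y^+}{q^--q},\qquad\sigma^-=\tfrac34\beta\ip eq-2\mu\eta-\ip{y^-}{q^+-q}.
\]
The right derivative of the subproblem objective at $-\eta$ is $\sigma^+$.

In case (ii), $\sigma^\pm=0$. In case (i), let $\eta\to0$. Then $e=2\eta q+o(\eta)$ and $y^\pm=\mathcal O(\eta)$. Also $q^\pm\to q$, because the one-sided derivatives of a convex function are continuous at a point of differentiability. Thus
\[
\sigma^\pm=2\eta\big(\tfrac34\beta\|q\|^2-\mu\big)+o(\eta).
\]
In both cases we can fix $\eta$ so that $\sigma^\pm\ge0$.

It follows that $x^1=x^-$, $\lambda^1=y^+-\beta e$ and $\tilde\lambda^1=[y^+-\frac32\beta e]_+=y^-$. The next subproblem minimizes
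\[
-\tfrac t2\ip{y^++y^-}{q}-\ell\eta t+\ip{y^-}{\gamma(t)}+\tfrac r2(t+\eta)^2,\qquad|t|\le\eta .
\]
Its left derivative at $\eta$ is $-\sigma^-\le0$. Hence $x^2=x^+$ and $\lambda^2=y^-+\beta e=\lambda^0$, and the iteration has period two.
\end{proof}

\begin{remark}
Let $L$ be the least Lipschitz constant of $g$ on $\X$, and let $r^*=\frac34\beta L^2+\frac\ell2$. Statement \textup{(b)} holds for $r>r^*$ and fails for $r<r^*$. At $r=r^*$ it holds exactly when no pair of distinct points attains $L$. For example, on $\X=\R^n$ the value $r^*$ is admissible for $g(x)=\sqrt{1+\|x\|^2}$, but not for $g(x)=\|x\|$ or for any affine $g$. If $g$ is not Lipschitz on $\X$, no fixed pair $(\beta,r)$ satisfies \textup{(b)}.
\end{remark}

\section{Extensions}\label{sec:ext}

Theorem \ref{thm:descent} was deduced from Lemmas \ref{lem:step} and \ref{lem:mid} and from the inequality $\frac34\beta\|e^k\|^2\le\mu\|d^k\|^2$ alone. We now establish the two lemmas in two further settings.

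\subsection{Linearized constraints}

If $g$ is differentiable, it can be linearized too, so that the subproblem is a proximal step for $\theta$ on $\X$. Let $\Psi(x,y)=f(x)+\ip y{g(x)-b}$, let $\Lambda\subset\R^m_+$ be nonempty, closed and convex, and let $P_\Lambda$ be the projection onto $\Lambda$. Consider
\begin{equation}\label{full}
\left\{\begin{aligned}
\tilde\lambda^k&=P_\Lambda\big(\lambda^k+\beta(g(x^k)-b)\big),\\
x^{k+1}&=\arg\min\big\{\theta(x)+\ip{\nabla_x\Psi(x^k,\tilde\lambda^k)}{x}+\tfrac r2\|x-x^k\|^2\;\big|\;x\in\X\big\},\\
\lambda^{k+1}&=\tilde\lambda^k+\beta\big(g(x^{k+1})-g(x^k)\big).
\end{aligned}\right.
\end{equation}
This is the constant-step method of \cite{HA}. A typical choice is $\Lambda=\{y\ge0\mid\|y\|\le B\}$, with $B$ larger than the norm of some Lagrange multiplier. By exact penalization, the primal part of any saddle point on $\C\times\Lambda$ then solves \eqref{problem}.

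\begin{theorem}\label{thm:full}
Suppose that $\|g'(x)\|\le L$ on $\X$, that $\nabla_x\Psi(\cdot,y)$ is $M$-Lipschitz on $\R^n$ for all $y\in\Lambda$, where $M>0$, and that $\Lag$ has a saddle point on $\C\times\Lambda$. If
\[
r>\tfrac34\beta L^2+M,
\]
then the iterates of \eqref{full} converge to such a saddle point.
\end{theorem}

\begin{proof}
Redefine $\Omega=\C\times\Lambda$, $\mu=r-M$, $v^k=\nabla_x\Psi(x^k,y^k)$, and
\[
\Gamma_k(w)=\Lag(x^{k+1},y)-\Lag(x,y^k),\qquad p_k=\Lag(x^k,y^k)-\Lag(x^{k+1},y^k)-\frac r2\|d^k\|^2 .
\]
Then $L<\kappa=\sqrt{4\mu/(3\beta)}$, and $\Gamma_k(w^*)\ge0$ at every saddle point. Inequality \eqref{D} holds for $y\in\Lambda$, and \eqref{P} becomes
\begin{equation}\label{P2}
\theta(x)-\theta(x^{k+1})+\ip{v^k+rd^k}{x-x^{k+1}}\ge0,\qquad\forall\,x\in\C .
\end{equation}
Since $\Psi(x^{k+1},y^k)-\Psi(x,y^k)\le\ip{v^k}{x^{k+1}-x}+\frac M2\|d^k\|^2$, we get
\[
\Lag(x^{k+1},y^k)-\Lag(x,y^k)\le r\ip{d^k}{x-x^{k+1}}+\frac M2\|d^k\|^2 .
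\]
Together with the dual estimate in the proof of Lemma \ref{lem:step}, this gives \eqref{step}. At $x=x^k$ it gives $p_k\ge\frac\mu2\|d^k\|^2$.

To prove \eqref{mid}, let $h=d^k-d^{k-1}$ and $\hat v=\nabla_x\Psi(x^{k-1},y^k)=v^{k-1}+g'(x^{k-1})^T\delta^k$. Using \eqref{P2} with index $k-1$ at $x^{k+1}$ and at $x^{k-1}$, we have
\[
\theta(x^{k+1})-2\theta(x^k)+\theta(x^{k-1})\ge-\ip{v^{k-1}+rd^{k-1}}{h}.
\]
By Lemma \ref{lem:basic}(ii) and Young's inequality,
\[
\Psi(x^{k+1},y^k)-2\Psi(x^k,y^k)+\Psi(x^{k-1},y^k)\ge\ip{v^k}{h}+\frac1{2M}\|v^k-\hat v\|^2\ge\ip{\hat v}{h}-\frac M2\|h\|^2 .
\]
The two left-hand sides sum to $p_{k-1}-p_k-\ip{\delta^k}{e^{k-1}}+\frac r2(\|d^{k-1}\|^2-\|d^k\|^2)$. As $\|\hat v-v^{k-1}\|\le\kappa\|\delta^k\|$, adding the inequalities yields \eqref{S3}.

Hence Theorem \ref{thm:descent} holds. As in the proof of Theorem \ref{thm:conv}, the iterates are bounded and $d^k,e^k,\delta^k\to0$. Inequality \eqref{P2} gives $\limsup\,(\theta(x^k)-\theta(x^{k+1}))\le0$, so $p_k\to0$. Passing to the limit in \eqref{P2} and \eqref{D} shows that any cluster point $w^\infty$ is a saddle point. Then $V_k(w^\infty)$ decreases to zero, and \eqref{lower} gives convergence.
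\end{proof}

\subsection{Hadamard spaces}

A Hadamard space is a complete geodesic metric space $(\X,\varrho)$ in which the midpoint $z$ of any two points $u,u'$ satisfies
\begin{equation}\label{CAT}
\varrho(z,x)^2\le\tfrac12\varrho(u,x)^2+\tfrac12\varrho(u',x)^2-\tfrac14\varrho(u,u')^2,\qquad\forall\,x\in\X .
\end{equation}
Convexity is understood along geodesics. If $\phi$ is proper, lower semicontinuous and convex, then $\phi+\frac r2\varrho(\cdot,u)^2$ has a unique minimizer $u^+$, and
\begin{equation}\label{three}
\phi(x)-\phi(u^+)\ge\frac r2\big(\varrho(u^+,u)^2+\varrho(x,u^+)^2-\varrho(x,u)^2\big),\qquad\forall\,x\in\X;
\end{equation}
see \cite[Section 2.2]{Bac}.

\begin{theorem}\label{thm:had}
Let $\X$ be a Hadamard space whose closed balls are compact. Let $f=0$ and $\ell=0$, let $\theta$ be proper, lower semicontinuous and convex, and let $g:\X\to\R^m$ have convex components. Replace $\|x-x'\|$ by $\varrho(x,x')$ in \eqref{cond} and \eqref{method}. If \eqref{cond} holds and a saddle point exists, then the iterates converge to a saddle point.
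\end{theorem}

\begin{proof}
Here $\mu=r$. Define $p_k,\Gamma_k,W_k,V_k$ with distances in place of primal norms, writing $\varrho_k=\varrho(x^k,x^{k+1})$ for $\|d^k\|$. Inequality \eqref{three} for $\phi=\Phi(\cdot,y^k)$ is the primal estimate in the proof of Lemma \ref{lem:step}, so \eqref{step} holds. It also gives $p_k\ge\frac r2\varrho_k^2$.

Let $z$ be the midpoint of $x^{k-1}$ and $x^{k+1}$, and put $t=\varrho(z,x^k)$. By \eqref{CAT}, $\varrho(z,x^{k-1})^2\le\frac12\varrho_{k-1}^2+\frac12\varrho_k^2-t^2$. Thus \eqref{three} gives
\[
2\big[\Phi(z,y^{k-1})-\Phi(x^k,y^{k-1})\big]\ge\frac r2(\varrho_{k-1}^2-\varrho_k^2)+2rt^2 .
\]
Estimate \eqref{S1} remains valid, and $S=p_{k-1}-p_k-\ip{\delta^k}{e^{k-1}}+\frac r2(\varrho_{k-1}^2-\varrho_k^2)$. This proves \eqref{S3} with $2t$ in place of $\|h\|$.

So Theorem \ref{thm:descent} holds. Compactness of balls gives $\varrho_k\to0$, $e^k\to0$ and $\delta^k\to0$ as before. By \eqref{three},
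\[
\Phi(x^k,y^{k-1})-\Phi(x^{k+1},y^{k-1})\le\frac r2(\varrho_{k-1}+\varrho_k)^2,
\]
and therefore $p_k\to0$. Passing to the limit in \eqref{three} and \eqref{D} shows that any cluster point $w^\infty$ is a saddle point. Again $V_k(w^\infty)$ decreases to zero, and \eqref{lower} gives convergence.
\end{proof}

\section{Conclusions}\label{sec:concl}

The factor $3/4$ in the indefinite linearized ALM does not depend on the linearity of the constraints. For every convex constraint map, condition \eqref{cond} is necessary and sufficient for convergence on all problems with a saddle point. A uniform margin in this condition gives an ergodic $\mathcal O(1/N)$ rate. The same factor is valid when the constraints are linearized, and on Hadamard spaces with compact balls. We have not determined whether the term $M$ in Theorem \ref{thm:full} can be lowered to $M/2$, as Theorem \ref{thm:conv} allows when only the objective is linearized.

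\begin{thebibliography}{99}

\bibitem{Bac} M.~Ba\v c\'ak, Convex Analysis and Optimization in Hadamard Spaces, De Gruyter, Berlin, 2014.

\bibitem{BUG} S.~Banert, M.~Upadhyaya, and P.~Giselsson, The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998, 2023.

\bibitem{Beck} A.~Beck, First-Order Methods in Optimization, SIAM, Philadelphia, 2017.

\bibitem{CP} A.~Chambolle and T.~Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision, 40 (2011), pp.~120--145.

\bibitem{Con} L.~Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, J. Optim. Theory Appl., 158 (2013), pp.~460--479.

\bibitem{DY} S.~Dai and M.~Yan, Unified ergodic primal-dual gap rates with unhalved primal stepsizes, arXiv:2606.21482, 2026.

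\bibitem{HA} E.~Y.~Hamedani and N.~S.~Aybat, A primal-dual algorithm with line search for general convex-concave saddle point problems, SIAM J. Optim., 31 (2021), pp.~1299--1329; arXiv:1803.01401.

\bibitem{HMY} B.~He, F.~Ma, and X.~Yuan, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, IMA J. Numer. Anal., 40 (2020), pp.~1188--1216.

\bibitem{HXY} B.~He, S.~Xu, and J.~Yuan, Indefinite linearized augmented Lagrangian method for convex programming with linear inequality constraints, arXiv:2105.02425, 2021.

\bibitem{Hes} M.~R.~Hestenes, Multiplier and gradient methods, J. Optim. Theory Appl., 4 (1969), pp.~303--320.

\bibitem{LY} Y.~Li and M.~Yan, On the improved conditions for some primal-dual algorithms, arXiv:2201.00139, 2022.

\bibitem{ZLY} Z.~Li and M.~Yan, New convergence analysis of a primal-dual algorithm with large stepsizes, arXiv:1711.06785, 2017.

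\bibitem{MCJH} Y.~Ma, X.~Cai, B.~Jiang, and D.~Han, Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM, arXiv:2301.02984, 2023.

\bibitem{Pow} M.~J.~D.~Powell, A method for nonlinear constraints in minimization problems, in Optimization, R.~Fletcher, ed., Academic Press, New York, 1969, pp.~283--298.

\bibitem{Roc70} R.~T.~Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

\bibitem{Roc76} R.~T.~Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, Math. Oper. Res., 1 (1976), pp.~97--116.

\bibitem{Upa} M.~Upadhyaya, The Chambolle--Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$, arXiv:2604.06423, 2026.

\bibitem{Vu} B.~C.~V\~u, A splitting algorithm for dual monotone inclusions involving cocoercive operators, Adv. Comput. Math., 38 (2013), pp.~667--681.

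\bibitem{YN} H.~Yu and M.~J.~Neely, A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs, SIAM J. Optim., 27 (2017), pp.~759--783.

\end{thebibliography}
\end{document}
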